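# Scalable asynchronous algorithms for estimation from vector relative measurements: existence and memory requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of a network must compute the least-squares estimate of their positions from noisy relative measurements. For scalar positions, a consensus-based algorithm does this with bounded memory under every pattern of bounded delays. We determine when the same is possible for vector positions. On any given network, the consensus-based algorithm tolerates all bounded delays if and only if the noise covariances commute. Our main result concerns all linear algorithms run by identical nodes, with arbitrary auxiliary variables and finite-state control. For a given set of covariances, a stable and delay-tolerant algorithm whose memory is independent of the network size exists if and only if one change of coordinates makes all the covariances diagonal. On a planar grid of $N$ nodes with range-and-bearing noise, $\Theta(\sqrt N)$ variables per node are necessary and sufficient. Under independent random communications, by contrast, the consensus-based algorithm converges exponentially for all covariances.

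## I. Introduction

Networks of sensors, robots and cameras often have to locate their nodes from noisy measurements of the displacements between neighbors. In a large network the algorithm should be *scalable*, meaning that the resources of a node do not grow with the number of nodes. It should also be *asynchronous*, meaning that it converges whatever the timing of the packets, without being tuned to that timing.

Carli, Carron, Schenato and Todescato [1], [2] obtained both properties with their asynchronous consensus-based localization (a-CL) algorithm. They pose the problem for vectors and analyze it for scalars, where each update is a convex combination. With vector measurements the weights are matrices, and this argument is lost. The case is a common one: the error ellipse of a range-and-bearing sensor turns with the line of sight. In this work we ask whether both properties can be had for vectors, with a-CL or with any other linear algorithm.

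Earlier guarantees restrict either the covariances or the timing. The asynchronous analysis of Barooah, da Silva and Hespanha [3] covers covariances that are all equal or all diagonal. Gradient iterations handle general covariances when the step is small compared with a known delay bound [4, Sec. 7.5], and the recent rate estimates of [5] also depend on such a bound. Operator-splitting methods tolerate random activations and losses [6]. On the negative side, Chazan and Miranker [7] showed that a *given* iteration $s\leftarrow Ms+b$ with scalar components converges to its unique fixed point under all delays exactly when $\rho(|M|)<1$. This leaves open whether another iteration, with more variables, solves the same problem. We know of no earlier result that excludes all such iterations.

The contribution of this work is as follows.

1. We characterize the networks on which a-CL converges under all bounded delays (Theorem III.2). It can diverge even under the reliable broadcast protocol of [1] (Example V.1), but it always converges under independent random communications (Proposition III.3).
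2. We prove a memory lower bound for all linear algorithms with finite-state control (Theorem IV.2). As a consequence, a set of covariances admits a scalable asynchronous algorithm exactly when the problem splits into scalar problems (Corollary IV.4).
3. On planar grids the lower bound is tight up to a constant factor (Theorem IV.5).

The proofs rest on a Perron–Frobenius lemma in which stability under delays replaces positivity. Its proof uses two known ideas: replaying two stored values, as in [7], and obtaining an invariant cone from an extremal norm, as in Protasov's criterion [8]. That old packets can defeat bounded headers is known from data-link protocols [9]. Brenner [10] found an analogous commutation condition for $L^p$ bounds on symmetric hyperbolic systems.

## II. Problem Formulation

Let $\mathcal G$ be a connected graph on $N\ge2$ nodes, and let $\mathcal N_i$ be the set of neighbors of node $i$. The unknowns are $x_1,\dots,x_N\in\mathbb R^\ell$. Each edge carries one measurement
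$$z_{ij}=-z_{ji}=x_i-x_j+n_{ij},$$
known to both endpoints. The noises are uncorrelated across edges, with zero mean and covariance $R_{ij}\succ0$. Put
$$W_{ij}=W_{ji}=R_{ij}^{-1},\qquad D_i=\sum_{j\in\mathcal N_i}W_{ij},\qquad b_i=\sum_{j\in\mathcal N_i}W_{ij}z_{ij},$$
and let $(Lx)_i=\sum_{j\in\mathcal N_i}W_{ij}(x_i-x_j)$. The set of least-squares estimates is
$$\chi=\{x:Lx=b\}=\{L^\dagger b+\mathbf 1\otimes c:\ c\in\mathbb R^\ell\}.$$

We use the partially asynchronous model of [4, Ch. 7].

**Definition II.1.** A *schedule* specifies which nodes update at each iteration $k\ge0$. An updating node $i$ uses its own current state and, for each $j\in\mathcal N_i$, the state of $j$ at a time $\tau_{ij}(k)\le k$. The schedule is *uniformly persistent* if, for some $\tau$, all delays $k-\tau_{ij}(k)$ are smaller than $\tau$ and every node updates at least once in any $\tau$ consecutive iterations. The initial condition consists of the states at times $-\tau<k\le0$.

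Packets may thus be lost, delayed, repeated or read out of order. We use the following scalar result [4, Sec. 7.3].

**(F)** Suppose each update replaces a scalar by a convex combination, with fixed positive coefficients, of itself and the delayed values of all its neighbors. Then, under every uniformly persistent schedule, all values converge exponentially to a common limit.

**Definition II.2.** A set of positive definite matrices is *decouplable* if there is an invertible $T$ such that $T^TWT$ is diagonal for every $W$ in the set.

A set is decouplable if and only if the set of its inverses is. If $W_1$ is any member, the set is decouplable if and only if the matrices $W_1^{-1/2}WW_1^{-1/2}$ commute. Hence every set that is not decouplable contains a triple that is not decouplable.

**Remark II.3.** We say that $s(k)$ *grows exponentially* if $\limsup_k\|s(k)\|^{1/k}>1$. For a linear iteration, growth from one initial condition implies growth from almost all.

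Such growth is not a harmless common translation. If some node is idle at iteration $k$, then $\|\hat x(k+1)-\hat x(k)\|$ is at most a constant times the sum of the distances of these two iterates from $\chi$. When this holds at every iteration, the distance from $\chi$ grows exponentially whenever $\hat x$ does. Any schedule can be put in this form by letting the nodes perform each iteration one at a time, with the same inputs.

## III. The asynchronous consensus based solution with vector measurements

Node $i$ stores an estimate $\hat x_i$ and a copy of the last value received from each neighbor. Its update is
$$\hat x_i(k+1)=\hat x_i(k)-\Gamma_i\sum_{j\in\mathcal N_i}W_{ij}\big(\hat x_i(k)-\hat x_j(\tau_{ij}(k))-z_{ij}\big),\tag{1}$$
where the gains $\Gamma_i$ are symmetric and $\Gamma_i^{-1}\succ D_i$. The a-CL algorithm has $\Gamma_i=\epsilon I$. The choice $\Gamma_i=\frac12D_i^{-1}$ gives a damped Jacobi iteration.

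### A. Convergence under uniformly persistent communications

Let $M_0,\dots,M_r$ be real $m\times m$ matrices, and consider
$$s(k+1)=M_0s(k)+\sum_{a=1}^rM_a\,s(k-\delta_a(k)).\tag{2}$$
We call the family *delay-stable* if (2) has no exponentially growing solution for any periodic delays $\delta_a(k)\ge0$. This property passes to common invariant subspaces and to quotients by them. The family is *irreducible* if it has no nontrivial common invariant subspace in $\mathbb R^m$. For a word $w=a_1\cdots a_t$ over $\{0,\dots,r\}$, we write $|w|=t$ and $M_w=M_{a_1}\cdots M_{a_t}$.

**Lemma III.1.** *Let the family be irreducible and delay-stable, with $M_1,\dots,M_r$ not all zero. Let $M=\sum_{a=0}^rM_a$, and suppose $Mv=v$ with $v\ne0$. Then:*

*(i) the eigenvalue $1$ of $M$ is algebraically simple;*

*(ii) $\sup_t\sum_{|w|=t}\|M_w\|<\infty$;*

*(iii) there is a row vector $\psi$ with $\psi v=1$ and $\psi M_wv\ge0$ for all words $w$.*

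The proof is in Appendix A.

**Theorem III.2.** *If the set of all $W_{ij}$ and all $\Gamma_i^{-1}$ is decouplable, then (1) converges exponentially to a point of $\chi$ under every uniformly persistent schedule. Otherwise there is a periodic, uniformly persistent schedule under which $\hat x(k)$ grows exponentially from almost every initial condition.*

*In particular, for any admissible $\epsilon$, a-CL converges under all uniformly persistent schedules if and only if the covariances commute.*

*Proof.* By subtracting a point of $\chi$ we may assume $z=0$. Suppose $T$ decouples the set. Then the matrices
$$T^{-1}\Gamma_iW_{ij}T=(T^T\Gamma_i^{-1}T)^{-1}\,T^TW_{ij}T$$
are diagonal with positive diagonal entries, and their sum over $j$ has entries smaller than one. So (F) applies to each coordinate of $T^{-1}\hat x_i$.

Conversely, suppose that no periodic schedule produces exponential growth. Then the family on $\mathbb R^{N\ell}$ given by
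$$M_0=\operatorname{diag}(I-\Gamma_iD_i),\qquad M_{(i,j)}=e_ie_j^T\otimes\Gamma_iW_{ij}\quad(j\in\mathcal N_i)$$
is delay-stable. For the inner product $\langle x,y\rangle=\sum_ix_i^T\Gamma_i^{-1}y_i$, the matrix $M_0$ is self-adjoint and $M_{(j,i)}$ is the adjoint of $M_{(i,j)}$. Therefore $\mathbb R^{N\ell}$ is an orthogonal sum of irreducible invariant subspaces.

The space $\ker(I-M)=\{\mathbf 1\otimes c\}$ is the direct sum of its intersections with these subspaces. No $M_{(i,j)}$ annihilates a nonzero vector $\mathbf 1\otimes c$, so by Lemma III.1 each intersection has dimension at most one. Hence $\mathbb R^\ell$ has a basis $c_1,\dots,c_\ell$ such that the vectors $\mathbf 1\otimes c_h$ lie in distinct summands. It follows that
$$\langle\mathbf 1\otimes c_h,\,X(\mathbf 1\otimes c_{h'})\rangle=0\qquad(h\ne h')$$
for every $X$ in the algebra generated by the family.

Taking $X=M_{(i,j)}$ gives $c_h^TW_{ij}c_{h'}=0$. By the Cayley–Hamilton theorem, $e_ie_i^T\otimes I$ is a polynomial in $M_{(i,j)}M_{(j,i)}$, and this choice of $X$ gives $c_h^T\Gamma_i^{-1}c_{h'}=0$. Thus $T=[c_1,\dots,c_\ell]$ decouples the set.

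Finally, a set containing $\epsilon^{-1}I$ is decouplable exactly when its members commute. ∎

### B. Convergence under randomly persistent communications

Suppose now that at each iteration a random draw determines three things: which links deliver a packet, the age (smaller than $\tau$) of each delivered packet, and which nodes then update using their stored copies. The draws are independent and identically distributed. Each link delivers in each direction, and each node updates, with positive probability. This includes the randomized protocol of [1], with or without losses.

**Proposition III.3.** *In this model, for arbitrary covariances, (1) converges to a random point of $\chi$ almost surely and exponentially in mean square.*

*Proof.* Assume $z=0$. Write $\|x\|_W^2=x^TWx$ and $H_i=\Gamma_i^{-1}$, and let $y_{ij}$ be the copy of $\hat x_j$ used by node $i$. An update reads $H_i\hat x_i^+=(H_i-D_i)\hat x_i+\sum_jW_{ij}y_{ij}$. Expanding the squares gives
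$$\|\hat x_i^+\|_{H_i}^2-\|\hat x_i\|_{H_i}^2+\|\hat x_i^+-\hat x_i\|^2_{H_i-D_i}+\sum_j\|\hat x_i^+-y_{ij}\|^2_{W_{ij}}=\sum_j\big(\|y_{ij}\|^2_{W_{ij}}-\|\hat x_i\|^2_{W_{ij}}\big).\tag{3}$$

Let $a_{ij}(k)=\mathbb E\|\hat x_j(k)\|^2_{W_{ij}}$. For $\delta\le k$, the event that node $i$ updates at time $k$ with a copy of age $\delta$ depends only on the draws at times $k-\delta,\dots,k$. It is therefore independent of $\hat x_j(k-\delta)$. Hence
$$\mathbb E\big[\|y_{ij}(k)\|^2_{W_{ij}}\,\big|\,i\text{ updates at }k\big]\le\sum_{\delta=0}^k\pi_{ij}(\delta)\,a_{ij}(k-\delta)+c\rho^k.$$
Here $\pi_{ij}$ is a probability distribution independent of $k$, and the last term, with $\rho<1$, accounts for initial values still in use.

Take the expectation of (3) conditional on an update of $i$, and sum over $i$ and over $k<K$. Since $\sum_{i,j}(a_{ij}-a_{ji})=0$, the right-hand side is bounded above uniformly in $K$. The first two terms on the left telescope. Therefore $\sum_k\mathbb E\|\hat x(k+1)-\hat x(k)\|^2<\infty$.

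The second moments of the stored copies and of the last $\tau$ iterates obey a finite-dimensional, time-invariant linear recursion. So the terms of this series decay exponentially, and $\hat x(k)$ converges in both senses. Almost surely all links deliver and all nodes update infinitely often, so the limit satisfies $Lx=0$. ∎

## IV. Memory analysis of general local algorithms for regular graphs

We now ask whether a different algorithm can overcome Theorem III.2. We use two families of Cayley graphs of degree six on $\mathbb Z_n^d$, with $n\ge3$:

- the *cubic torus*, with $d=3$ and $(g_1,g_2,g_3)=(e_1,e_2,e_3)$;
- the periodic *planar grid*, with $d=2$ and $(g_1,g_2,g_3)=(e_1,e_2,e_1+e_2)$.

The edge $\{i,i+g_a\}$ has weight $W_a\succ0$, and we put $g_{a+3}=-g_a$. A *local algorithm* with $m$ variables and $q$ labels has the following form.

**Processor states:** Node $i$ stores a vector $s_i\in\mathbb R^m$ and a label $c_i$ from a set of $q$ elements. It knows the vector $z^{(i)}$ of its six measurements. Its estimate is $\hat x_i=C(c_i)s_i$.

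**Initialization:** At times $k\le0$ all nodes have the same fixed label and $s_i=0$.

**Transmission iteration:** A packet contains the whole state $(c_i,s_i)$.

**Update iteration:** Let $\mathbf c$ list the label of node $i$ and those of the six packets that it reads. The node sets $c_i(k+1)=\phi(\mathbf c)$ and
$$s_i(k+1)=M_0(\mathbf c)s_i(k)+\sum_{a=1}^6M_a(\mathbf c)\,s_{i+g_a}(\tau_{i,i+g_a}(k))+B(\mathbf c)z^{(i)}.$$

The maps $\phi,M_a,B,C$ are the same at all nodes. They may depend on $n$ and on $W_1,W_2,W_3$ in any way. The vector $s_i$ can hold momentum terms, dual variables or running sums. The label can implement a start-up phase, periodic gains or bounded sequence numbers. Stored copies of the received packets are not counted in $m$.

**Definition IV.1.** An algorithm is *robust* if, under every uniformly persistent schedule,

(i) $\hat x(k)$ converges to a point of $\chi$ for all measurements, and

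(ii) no perturbation of the vectors $s_i$, applied during finitely many iterations, grows exponentially.

Condition (ii) rules out the exponential amplification of a rounding error. It holds for any algorithm whose variables converge from arbitrary values.

For $\zeta\in(\mathbb C\setminus\{0\})^d$, put $\zeta_a=\zeta^{g_a}$ for $a=1,2,3$, so that $\zeta_3=\zeta_1\zeta_2$ on the planar grid. Define
$$\gamma_a=2-\zeta_a-\zeta_a^{-1},\qquad L(\zeta)=\sum_{a=1}^3\gamma_aW_a,\qquad f(\zeta)=\det L(\zeta)=F(\gamma_1,\gamma_2,\gamma_3),$$
where $F(\gamma)=\det\sum_a\gamma_aW_a$.

The *leading form* of a nonzero Laurent polynomial $h$ is the first nonzero homogeneous term of $h(e^{\mathrm i\theta})$ at $\theta=0$. Its degree is the *order* of $h$. Orders add under multiplication, and $f$ has order $2\ell$. Factorizations are taken in $\mathbb C[\zeta_1^{\pm1},\dots,\zeta_d^{\pm1}]$.

**Theorem IV.2.** *If $f$ has an irreducible factor of order at least three, then every robust local algorithm satisfies*
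$$q(m+1)\ge n/2.$$

The proof is in Appendix B. The idea is that Lemma III.1 makes each irreducible part of a robust algorithm behave like a scalar random walk, whose symbol has order at most two. If the memory is small, every irreducible factor of $f$ must divide one of these symbols.

### A. Cubic tori

**Lemma IV.3.** *On the cubic torus, if $\{W_1,W_2,W_3\}$ is not decouplable, then $f$ has an irreducible factor of order at least four.*

The proof is in Appendix C. We can now answer the question of the Introduction.

**Corollary IV.4.** *Let $\mathcal R$ be any set of positive definite $\ell\times\ell$ matrices.*

*(i) If $\mathcal R$ is decouplable, then one algorithm with $m=\ell$ and $q=1$ is robust on every connected network with covariances in $\mathcal R$.*

*(ii) Otherwise, for every $N=n^3$ with $n\ge3$, there is a network of degree six with covariances in $\mathcal R$ on which every robust local algorithm has $q(m+1)\ge N^{1/3}/2$.*

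*Proof.* For (i), apply Theorem III.2 with $\Gamma_i=\frac12D_i^{-1}$. For (ii), choose a triple in $\mathcal R$ that is not decouplable, and apply Lemma IV.3 and Theorem IV.2. ∎

### B. Planar grids

**Theorem IV.5.** *Consider the planar grid with $N=n^2$ nodes and $\ell=2$. Assume that $\{W_1,W_2,W_3\}$ is not decouplable and that the quartic*
$$f_4(\theta)=F\big(\theta_1^2,\theta_2^2,(\theta_1+\theta_2)^2\big)$$
*is not a square. Then every robust local algorithm has $q(m+1)\ge\sqrt N/2$. Moreover, there is a robust local algorithm with $q=1$ and $m=4\sqrt N$.*

The proof is in Appendix D.

**Remark IV.6.** These bounds concern one algorithm facing all delay bounds. If $\tau$ is known, a small enough gradient step suffices [4]. The proofs also use old packets that are read after newer ones. If links preserve order, or packets carry unbounded sequence numbers, the nodes can wait for each other and simulate a synchronous algorithm.

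## V. Examples

**Example V.1 (divergence under reliable broadcast).** In the protocol of [1], one node broadcasts at each iteration. All its neighbors receive the value at once and apply (1) with $\Gamma_i=\epsilon I$. We construct a tree with eight nodes and $\ell=2$ on which, for every sufficiently small $\epsilon$, some periodic order of broadcasts involving all nodes makes a-CL diverge.

Join a hub $0$ to nodes $1,2,3$ with weights
$$W_1=\begin{bmatrix}1/2&0\\0&0\end{bmatrix}+\eta I,\qquad W_2=\begin{bmatrix}1/4&1/4\\1/4&1/4\end{bmatrix}+\eta I,\qquad W_3=I-W_1-W_2.$$
Let $X=I-W_2W_1$. For $\eta=0$ we have $W_3\succ0$, and the second row of $X$ is $(-1/8,\,1)$. Fix $\eta>0$ so small that $W_3\succ0$ and $\|X\|>1$. Attach to each of these four nodes a pendant node with weight $\kappa I$, and take $z=0$.

Let $y_i$ be the last value broadcast by node $i$. Let $P_i$ denote one broadcast by $i$, and let $U_i$ denote $\lceil t/\epsilon\rceil$ broadcasts by its pendant node. Let $\epsilon\to0$, then $\kappa\to0$, then $t\to\infty$. In the limit the pendant nodes have no influence on the others, and the operations become
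$$P_i:\ y_i\leftarrow\hat x_i,\qquad U_0:\ \hat x_0\leftarrow\sum_{j=1}^3W_jy_j,\qquad U_j:\ \hat x_j\leftarrow y_0\quad(j=1,2,3).$$

Write $[u,v]$ for the state with $\hat x_0=y_0=y_j=u$ and $\hat x_j=v$ for $j=1,2,3$. Starting from it, apply from left to right
$$P_1\,U_1\,U_0\,P_2\,P_3\,U_3\,P_0\,U_2\,U_0\,P_0.$$
This gives $\hat x_0=y_0=y_j=v$, $\hat x_1=\hat x_3=u$ and $\hat x_2=u+W_1(v-u)$. Now apply $P_1P_2P_3U_1U_2U_3U_0P_0$ twice. The result is
$$[\,v,\ u+W_2W_1(v-u)\,],$$
so the difference $v-u$ has been multiplied by $-X$.

The same sequence with nodes $1$ and $2$ exchanged multiplies the difference by $-X^T$. The combined period therefore has the eigenvalue $\|X\|^2>1$. By continuity, its spectral radius exceeds one for some finite $t$, some $\kappa>0$ and all small $\epsilon$. Thus the deterministic convergence result of [1] does not extend to vectors.

**Example V.2 (range and bearing).** Suppose each measurement has one variance along the unit direction $u$ of its edge and a different variance across it. Up to a common factor,
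$$W=I+\mu(2uu^T-I),\qquad0<|\mu|<1.$$
On the planar grid with edge directions $0^\circ,90^\circ,45^\circ$,
$$F=(\gamma_1+\gamma_2+\gamma_3)^2-\mu^2\big((\gamma_1-\gamma_2)^2+\gamma_3^2\big).$$
This form has rank three, so it does not factor, and the weights are not decouplable. With $\theta_\pm=\theta_1\pm\theta_2$,
$$4f_4=\theta_-^4+(6-4\mu^2)\theta_-^2\theta_+^2+(9-4\mu^2)\theta_+^4.$$
As a quadratic in $\theta_-^2/\theta_+^2$, this has nonzero roots and discriminant $16\mu^2(\mu^2-2)\ne0$. So $f_4$ has four distinct roots, and Theorem IV.5 applies. Two variables per node suffice for $\mu=0$. For every $\mu\neq0$ and a bounded number of labels, order $\sqrt N$ variables are needed.

**Example V.3 (auxiliary variables can help).** Keep the same graph and noise model, but use the directions $0^\circ,120^\circ,60^\circ$. Then
$$F=\Big(\sum_a\gamma_a\Big)^2-\mu^2\Big(\sum_a\gamma_a^2-\sum_{a<a'}\gamma_a\gamma_{a'}\Big)$$
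again has rank three, so no iteration of the form (1) is robust.

Put $(\eta_1,\eta_2,\eta_3)=(\zeta_1,\zeta_2,\zeta_3^{-1})$ and $A=\sum_a(\eta_a-\eta_a^{-1})$. Then $\gamma_1\gamma_2\gamma_3=-A^2$, and identity (9) below gives
$$f=f_+f_-,\qquad f_\pm=\sqrt{1-\mu^2/4}\,\sum_a\gamma_a\pm\tfrac{\sqrt3}{2}\mu A.$$
Since $|\mu|<1$, each $f_\pm$ is the symbol of a scalar directed Laplacian with positive weights.

Run damped Jacobi iterations for $f_+u=b$ and $f_-\hat x=\operatorname{adj}(L(\zeta))u$ at the same time. The first converges exponentially by (F). The error of the second follows a consensus iteration with an exponentially vanishing input, so it also converges. In the limit $f_-(L\hat x-b)=0$, so $L\hat x-b$ is constant. It has zero sum, and hence vanishes.

This algorithm is robust with $m=4$. So the hypothesis on $f_4$ in Theorem IV.5 cannot be dropped, and Theorem IV.2 does not follow from Theorem III.2.

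## VI. Conclusion

For linear algorithms with finite-state control on identical nodes, scalability and tolerance of all bounded delays are compatible exactly when the covariances can be decoupled. Otherwise the product of the numbers of variables and labels must grow polynomially on some networks, and on planar grids the growth rate is $\sqrt N$. Independent random communications remove the obstruction. We have not treated nonlinear updates or coefficients designed globally for each node, and the memory needed in those cases remains open.

## Appendix

### A. Proof of Lemma III.1

Let $\mathcal A$ be the span of all $M_w$, including $I$. It acts faithfully and irreducibly, so it is a simple algebra by Wedderburn's theorem. We use two consequences.

First, the matrices $M_w$ whose word contains a nonzero letter span a nonzero ideal, so their span contains $I$.

Second, the kernel of the form $\operatorname{tr}(XY)$ on $\mathcal A$ is an ideal not containing $I$, so it is zero. Hence there are a finite set $U$ of words and a constant $c$ such that
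$$\|X\|\le c\sum_{u\in U}|\operatorname{tr}(M_uX)|\qquad(X\in\mathcal A).\tag{4}$$

An *episode* consists of $T$ iterations of (2), starting from $y_+=s(0)$ and one older value $y_-$. At iteration $k$, each input $a\ge1$ reads a prescribed one of $y_-,s(0),\dots,s(k)$. The episode returns $y_+'=s(T)$ and $y_-'=s(T')$ for a prescribed $0\le T'<T$. This defines a linear map $\Phi$ on $\mathbb R^{2m}$. Repeating the episode is a periodic delay pattern, so
$$\rho(\Phi)\le1,\qquad|\operatorname{tr}\Phi|\le2m.\tag{5}$$

**Step 1: $\rho(M_0)<1$.** Fix a word $w=a_10^{j_1}a_2\cdots0^{j_{t-1}}a_t$ with all $a_h\ne0$. Fix also $K\ge1$, a set $J\subseteq\{0,\dots,K-1\}$ and switches $\omega\in\{0,1\}^t$. Consider an episode with $T=|w|-1+K$ and $T'=0$ in which every input reads $y_-$, with two exceptions.

- The first $|w|-1$ iterations follow the letters of $w$ from right to left, omitting $a_1$. At the letter $a_h$, input $a_h$ reads the current state if $\omega_h=1$. Let $y$ be the state reached.
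- In the last $K$ iterations, if $\omega_1=1$, input $a_1$ reads $y$ whenever the number of later iterations belongs to $J$.

Since $y_-'=y_+$, the trace of $\Phi$ is that of the map $y_+\mapsto y_+'$ with $y_-=0$. This map is
$$\Big(M_0^K+\omega_1\sum_{j\in J}M_0^jM_{a_1}\Big)M_0^{j_1}(M_0+\omega_2M_{a_2})\cdots M_0^{j_{t-1}}(M_0+\omega_tM_{a_t}).$$
The coefficient of $\omega_1\cdots\omega_t$ in its trace is $\sum_{j\in J}\operatorname{tr}(M_0^jM_w)$. This coefficient is an alternating sum of $2^t$ traces, so by (5) its modulus is at most $2^{t+1}m$. As $K$ and $J$ are arbitrary,
$$\sum_{j\ge0}|\operatorname{tr}(M_0^jM_w)|<\infty.$$
By cyclicity of the trace, this holds for every word containing a nonzero letter. By linearity it holds with $I$ in place of $M_w$. Thus the rational function $\sum_j\xi^j\operatorname{tr}M_0^j=\sum_\lambda(1-\lambda\xi)^{-1}$, where $\lambda$ runs over the eigenvalues of $M_0$, has no pole in $|\xi|\le1$. Hence $\rho(M_0)<1$.

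**Step 2: a trace bound.** Let $\mathcal W_t$ be the set of words $0^{j_1}a_1\cdots0^{j_t}a_t$ with all $a_h\ne0$ and $j_h\ge0$. We claim that
$$\sum_{w\in\mathcal W_t}|\operatorname{tr}M_w|\le m\qquad(t\ge1).\tag{6}$$
By Step 1, $g=1+\sum_{j\ge0,\,a\ge1}\|M_0^jM_a\|$ is finite. Let $G_+$ be the sum of the $M_w$, $w\in\mathcal W_t$, that have nonnegative trace, and let $G_-$ be the sum of the others.

Fix $K$, and consider only words with all $j_h<K$. For $w\in\mathcal W_t$, let $Y_w=y_+$ if $\operatorname{tr}M_w\ge0$, and $Y_w=y_-$ otherwise. For $u\in\mathcal W_h$ with $h<t$, produce a state $Y_u$ recursively. First produce all the $Y_{u0^ja}$. Then run $K$ iterations in which input $a$ reads $Y_{u0^ja}$ when $j$ of these iterations are still to follow. The result is
$$Y_u=M_0^Ks+\sum_{j<K,\ a\ge1}M_0^jM_aY_{u0^ja},$$
where $s$ is $y_+$ or a previously produced state $Y$.

Form an episode by running this procedure twice, up to the empty word. The first run exchanges $y_+$ and $y_-$ in the definition of $Y_w$ and gives $y_-'$. The second run gives $y_+'$.

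Let $\|y_\pm\|\le1$, and let $Z$ be the largest norm among $y_\pm$ and all the states $Y$. By induction, omitting the terms $M_0^Ks$ changes each $Y_u$ by at most $tg^t\|M_0^K\|Z$ and leaves a vector of norm at most $g^t$. So $Z\le2g^t$ for large $K$, and the effect of these terms tends to zero. Therefore
$$\Phi\longrightarrow\begin{bmatrix}G_+&G_-\\G_-&G_+\end{bmatrix}\qquad(K\to\infty).$$
The spectrum of the limit contains that of $G_+-G_-$. By (5), $\rho(G_+-G_-)\le1$, and taking the trace gives (6).

**Step 3: an invariant norm.** By (4) and (6), $\sum_{w\in\mathcal W_t}\|M_w\|\le c|U|m$ for all $t\ge1$. Let $\nu_t(x)$ be the sum of $\|M_wx\|$ over all words with exactly $t$ nonzero letters. Such a word is a word of $\mathcal W_t$ followed by zeros, so $\nu_t(x)$ is bounded in $t$. Splitting off the last letter gives
$$\nu_t(x)=\nu_t(M_0x)+\sum_{a\ge1}\nu_{t-1}(M_ax)\qquad(t\ge1).$$
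Let $|x|$ be a fixed Banach limit of the sequence $\nu_t(x)$. This is a seminorm, and
$$|x|=\sum_{a=0}^r|M_ax|.\tag{7}$$
By (7), its kernel is a common invariant subspace. Moreover,
$$\sum_{w\in\mathcal W_t}M_wv=\Big((I-M_0)^{-1}\sum_{a\ge1}M_a\Big)^tv=v,$$
so $|v|\ge\|v\|>0$. By irreducibility, $|\cdot|$ is a norm. Iterating (7) proves (ii). In particular, $M$ is power-bounded, so its eigenvalue $1$ is semisimple.

**Step 4: positivity and simplicity.** Let $v$ now be any fixed vector of $M$ with $|v|=1$. Choose $\psi$ with $\psi v=1$ and $\psi x\le|x|$ for all $x$. Then
$$1=\psi M^tv=\sum_{|w|=t}\psi M_wv\le\sum_{|w|=t}|M_wv|=1.$$
Hence $\psi M_wv=|M_wv|$ for every $w$, which proves (iii).

By the triangle inequality, $|x|=\psi x$ on the convex cone generated by the vectors $M_wv$. Those with $|w|<m$ span $\mathbb R^m$ by irreducibility, and their sum is $mv$. So $v$ is an interior point of this cone.

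Choose $v$ to be an extreme point of the unit ball of $\ker(I-M)$. If this kernel had dimension at least two, it would contain some $x\ne0$ with $\psi x=0$. Then $|v\pm\eta x|=1$ for small $\eta$, contradicting extremality. This proves (i). ∎

### B. Proof of Theorem IV.2

Suppose that a robust algorithm has $n>2q(m+1)$. We show that every irreducible factor of $f$ has order at most two.

**Step 1: removing the labels.** If all nodes update at every iteration without delays, they always share a label. This label has some period $p$ from some time $k_0$ on, where $k_0+p\le q$. Follow this schedule until time $k_0+p$, and group the states into blocks
$$S_i(k)=\big(s_i(k_0+kp+1),\dots,s_i(k_0+kp+p)\big)\in\mathbb R^{mp},\qquad k\ge0.$$
Afterwards all nodes continue to update at every iteration. While block $k+1$ is computed, each node reads from direction $a$ the entry of block $k-\delta_a(k)\ge0$ whose time is congruent to the current time modulo $p$.

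The labels read are the same as without delays, so the labels evolve as before. Composing $p$ iterations gives
$$S_i(k+1)=M_0S_i(k)+\sum_{a=1}^6M_aS_{i+g_a}(k-\delta_a(k))+Bz^{(i)},$$
with constant matrices, again denoted $M_a$ and $B$. The estimate at the end of block $k$ is $CS_i(k)$ for a constant matrix $C$.

Bounded delays $\delta_a$ give a uniformly persistent schedule. A perturbation that is the same at all nodes evolves by (2), and any initial condition of (2) can be created by perturbing finitely many blocks. By Definition IV.1(ii), the family $M_0,\dots,M_6$ is delay-stable.

**Step 2: a divisibility relation.** Take all $\delta_a=0$. Let $\zeta$ lie on the grid $\zeta_1^n=\dots=\zeta_d^n=1$. By linearity we may use the complex measurements $z_{i,i+g_a}=\zeta^i\hat z_a$ for $a=1,2,3$. Then $b_i=\zeta^iE(\zeta)\hat z$, where
$$E(\zeta)=\big[(1-\zeta_1^{-1})W_1,\ (1-\zeta_2^{-1})W_2,\ (1-\zeta_3^{-1})W_3\big].$$
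Likewise $S_i(k)=\zeta^iV_k(\zeta)\hat z$, where
$$V_{k+1}=M(\zeta)V_k+B(\zeta),\qquad M(\zeta)=M_0+\sum_{a=1}^6\zeta^{g_a}M_a.$$
Call the largest absolute exponent of any variable in a Laurent polynomial its *range*. The entries of $L,E,M,B$ have range at most one, and those of $V_0$ have range at most $q$. By Definition IV.1(i), $L(\zeta)CV_k(\zeta)\to E(\zeta)$ at every grid point.

Define
$$\Delta(\xi,\zeta)=\det(I-\xi M(\zeta)),\qquad\Psi(\xi,\zeta)=C\operatorname{adj}(I-\xi M(\zeta))\big((1-\xi)V_0(\zeta)+\xi B(\zeta)\big).$$
At grid points and for $|\xi|<1$, the recursion gives
$$L\Psi=\Delta\cdot(1-\xi)\sum_{k\ge0}\xi^kLCV_k.$$
By Abel's theorem, the factor multiplying $\Delta$ tends to $E$ as $\xi\uparrow1$.

Expand $\Delta$ and $\Psi$ in powers of $1-\xi$. Let $\Delta_*(\zeta)$ be the first coefficient of $\Delta$ that is not the zero Laurent polynomial, and let $\Psi_*(\zeta)$ be the coefficient of the same power in $\Psi$. Dividing by that power and letting $\xi\uparrow1$ gives
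$$L(\zeta)\Psi_*(\zeta)=\Delta_*(\zeta)E(\zeta)\tag{8}$$
on the grid. Both sides have range at most $mp+q\le q(m+1)<n/2$. So (8) is an identity of Laurent polynomials.

If $f(\zeta)=0$ and $\zeta\ne\mathbf 1$, then $L(\zeta)$ is singular while $E(\zeta)$ has full row rank. By (8), $\Delta_*(\zeta)=0$. Since $d\ge2$, the zero set of $f$ has no isolated points, so $\Delta_*$ vanishes on all of it. By the Nullstellensatz, every irreducible factor of $f$ divides $\Delta_*$.

**Step 3: bounding the order.** Put $M_0,\dots,M_6$ in a common real block triangular form with irreducible diagonal blocks. Each diagonal family is delay-stable. The polynomial $\Delta_*$ is the product of the polynomials defined in the same way from these families, so each irreducible factor of $f$ divides one of them. It therefore suffices to show that $\Delta_*$ has order at most two for an irreducible, delay-stable family.

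If $M_1=\dots=M_6=0$, or if $1$ is not an eigenvalue of $M(\mathbf 1)$, the order is zero. Otherwise Lemma III.1 applies. Near $\theta=0$, the matrix $M(e^{\mathrm i\theta})$ has a simple analytic eigenvalue $\lambda(\theta)$ with $\lambda(0)=1$ and eigenvector $v+O(\|\theta\|)$. Thus
$$\Delta(\xi,e^{\mathrm i\theta})=(1-\xi\lambda(\theta))\,Q(\xi,\theta),\qquad Q(1,0)\ne0.$$
If $\lambda\equiv1$, the order of $\Delta_*$ is zero. Otherwise it is the degree $\kappa$ of the first nonzero homogeneous term $P$ of $1-\lambda$.

By Lemma III.1(iii),
$$\varphi_t(\theta)=\psi M(e^{\mathrm i\theta})^tv$$
is a trigonometric polynomial whose coefficients are nonnegative and sum to one. So it is the characteristic function of a random vector $X_t$. By Lemma III.1(ii), the powers of $M(e^{\mathrm i\theta})$ are uniformly bounded for real $\theta$. Hence $\varphi_t(\theta)=\lambda(\theta)^t+O(\|\theta\|)$ uniformly in $t$, and
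$$\varphi_t(t^{-1/\kappa}\theta)\longrightarrow e^{-P(\theta)}\qquad(\theta\in\mathbb R^d).$$
For every integer $j\ge1$,
$$|1-\varphi_t(\theta)|^2\le\mathbb E|1-e^{\mathrm i\theta\cdot X_t}|^2\le j^2\,\mathbb E|1-e^{\mathrm i\theta\cdot X_t/j}|^2\le2j^2|1-\varphi_t(\theta/j)|.$$
Rescaling $\theta$ and letting $t\to\infty$ gives
$$|1-e^{-P(\theta)}|^2\le2j^2\,\big|1-e^{-P(\theta)/j^\kappa}\big|.$$
If $\kappa\ge3$, the right-hand side tends to zero as $j\to\infty$. Then $e^{-P}\equiv1$, so $P=0$, a contradiction. Hence $\kappa\le2$. ∎

### C. Proof of Lemma IV.3

We use three classical facts.

- The Newton polytope of a product is the Minkowski sum of the Newton polytopes of the factors.
- If all two-dimensional faces of a polytope are triangles, then each of its Minkowski summands is a translate of a nonnegative multiple of it [11].
- If $A_2,A_3$ are Hermitian and $\det(\gamma_1I+\gamma_2A_2+\gamma_3A_3)$ is a product of linear forms, then $A_2$ and $A_3$ commute [12].

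Applied to $A_a=W_1^{-1/2}W_aW_1^{-1/2}$, the third fact shows that the weights are decouplable whenever $F$ is a product of linear forms.

The coefficient of $\gamma_a^\ell$ in $F$ is $\det W_a\ne0$. So the Newton polytope of $f$ is $\ell O$, where $O$ is the octahedron with vertices $\pm e_a$. Let $h_1,h_2,\dots$ be the irreducible factors of $f$, with multiplicity. The polytope of $h_j$ is $y_j+\kappa_jO$, with $\kappa_j>0$ and $\sum_j\kappa_j=\ell$. Its vertices are lattice points, so $\kappa_j(e_1-e_2)$ is integral, and hence so are $\kappa_j$ and $y_j$. After multiplying by a monomial we may assume $y_j=0$.

The restriction $h_j(\zeta_1,1,1)$ is nonzero and has exponents in $[-\kappa_j,\kappa_j]$. Hence $h_j$ has order at most $2\kappa_j$. The orders sum to $2\ell$, so each equals $2\kappa_j$.

Suppose all orders are smaller than four. Then every $\kappa_j=1$, and each factor has the form $c_0+\sum_a(c_a\zeta_a+c_a'\zeta_a^{-1})$. Order two forces $c_a=c_a'$ and $c_0=-2\sum_ac_a$, so the factor is a linear form in $\gamma_1,\gamma_2,\gamma_3$. Then $F$ is a product of linear forms and the weights are decouplable, contrary to the hypothesis. ∎

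### D. Proof of Theorem IV.5

**Lower bound.** Since $f$ has order four, by Theorem IV.2 it suffices to prove that $f$ is irreducible. By [12], as in Appendix C, the conic $F=0$ is irreducible. Because $\zeta_3=\zeta_1\zeta_2$, direct expansion gives
$$\gamma_1\gamma_2\gamma_3=2(\gamma_1\gamma_2+\gamma_2\gamma_3+\gamma_3\gamma_1)-\gamma_1^2-\gamma_2^2-\gamma_3^2.\tag{9}$$

Let $Z=\{\zeta\ne\mathbf 1:f(\zeta)=0\}$. If one $\gamma_a$ vanishes, the other two are equal, and $L(\zeta)$ is their common value times a positive definite matrix. Hence $\gamma_1\gamma_2\gamma_3\ne0$ on $Z$. By (9), the projective point $[\gamma_1:\gamma_2:\gamma_3]$ then determines $\gamma$.

In turn, $\gamma$ determines $\zeta$ up to the inversion $\zeta\mapsto\zeta^{-1}$. Indeed, $\gamma_1$ and $\gamma_2$ determine each coordinate up to inversion. Inverting only one coordinate changes $\gamma_3$ by $(\zeta_1-\zeta_1^{-1})(\zeta_2-\zeta_2^{-1})$, which vanishes only if some coordinate is its own inverse.

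So the map from $Z$ to the conic has fibers $\{\zeta,\zeta^{-1}\}$. The image of each irreducible component of $Z$ is an infinite constructible subset of an irreducible curve, and is therefore cofinite. It follows that any two components are equal or are exchanged by the inversion.

Thus, up to units, every irreducible factor of $f$ is $h(\zeta)$ or $h(\zeta^{-1})$ for a single $h$. These two have the same leading form up to sign. If $f$ has $j$ irreducible factors, counted with multiplicity, its leading form $f_4$ is therefore a $j$-th power, and $j\in\{1,2,4\}$. Since $f_4$ is not a square, $j=1$.

**Upper bound.** The matrix $L^\dagger$ commutes with translations, so
$$(L^\dagger b)_i=\sum_{h,h'=0}^{n-1}K_{hh'}\,b_{i+he_1+h'e_2}$$
for some $2\times2$ matrices $K_{hh'}$. Let node $i$ store $u_i^h,v_i^h\in\mathbb R^2$ for $0\le h<n$, and let it update by
$$u_i^0\leftarrow b_i,\qquad u_i^h\leftarrow u_{i+e_1}^{h-1}\quad(h\ge1),\qquad v_i^{h'}\leftarrow\sum_hK_{hh'}u_i^h+v_{i+e_2}^{h'+1},$$
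with $v^n=0$. In the order $u^0,\dots,u^{n-1},v^{n-1},\dots,v^0$, each variable depends only on earlier ones. So under any uniformly persistent schedule, and from any initial values, all variables reach their final values in finite time. The estimate $\hat x_i=v_i^0$ then equals $(L^\dagger b)_i$. The algorithm is robust, with $q=1$ and $m=4n$. ∎

## References

[1] R. Carli, A. Carron, L. Schenato and M. Todescato, "An exponential-rate consensus-based algorithms for estimation from relative measurements: implementation and performance analysis," arXiv:2611.32928.

[2] A. Carron, M. Todescato, R. Carli and L. Schenato, "An asynchronous consensus-based algorithm for estimation from noisy relative measurements," *IEEE Trans. Control Netw. Syst.*, vol. 1, pp. 283–295, 2014.

[3] P. Barooah, N. M. da Silva and J. P. Hespanha, "Distributed optimal estimation from relative measurements for localization and time synchronization," *Proc. DCOSS*, 2006.

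[4] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[5] E. Carson and Y. Ma, "Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: a unified convergence-rate analysis," arXiv:2609.15605.

[6] N. Bastianello, R. Carli, L. Schenato and M. Todescato, "Asynchronous distributed optimization over lossy networks via relaxed ADMM: stability and linear convergence," arXiv:1901.09252.

[7] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, pp. 199–222, 1969.

[8] V. Yu. Protasov, "When do several linear operators share an invariant cone?" *Linear Algebra Appl.*, vol. 433, pp. 781–789, 2010.

[9] D.-W. Wang and L. D. Zuck, "Tight bounds for the sequence transmission problem," *Proc. PODC*, 1989.

[10] P. Brenner, "The Cauchy problem for symmetric hyperbolic systems in $L_p$," *Math. Scand.*, vol. 19, pp. 27–37, 1966.

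[11] G. C. Shephard, "Decomposable convex polyhedra," *Mathematika*, vol. 10, pp. 89–95, 1963.

[12] T. S. Motzkin and O. Taussky, "Pairs of matrices with property L," *Trans. Amer. Math. Soc.*, vol. 73, pp. 108–114, 1952.
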